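\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}

\newcommand{\pr}{\mathbb{P}}
\newcommand{\ep}{\mathbb{E}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\op}{\mathrm{op}}
\newcommand{\LS}{\mathrm{LS}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\begin{document}

\title{Rate-optimal unseeded graph matching:\\ aligning two networks can be easier than estimating them}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two networks with independent Bernoulli edges are drawn independently from one unknown probability matrix, and the nodes of one of them are shuffled. How accurately can they be aligned, in mean squared error between the aligned probability matrices? Estimating each matrix and then aligning the estimates attains the minimax rate of graphon estimation. We show that this is in general not the optimal rate for matching.

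We determine the minimax matching rates, up to constant factors, for block models and H\"older graphons at every degree scale $D\ge2$, and for rank-$d$ models when $d\geq 2$ and $D\ge\min(d,\sqrt{n\log n})\log n$. For dense $\alpha$-H\"older graphons the rate changes form at $\alpha=1/4$ and $\alpha=1$, and it is polynomially faster than the estimation rate for every $\alpha<1$. With no structure at all, consistent estimation is impossible, but the minimax matching risk is $(1+o(1))\sqrt{\log n/n}$. Least squares matching attains this constant, yet its worst-case rate does not improve with any amount of smoothness. We propose a method that matches groups of nodes and, given the degree scale, attains the block model and H\"older rates adaptively. For block models we also obtain the optimal excess risk when the two matrices differ. All results concern statistical accuracy; our estimators use exhaustive search.
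\end{abstract}

\section{Introduction}

Graph matching asks for a correspondence between the nodes of two networks. It is a first step in comparing or pooling networks whose node identities are missing; see \citet{conte2004} for applications. In the unseeded problem, no part of the correspondence is given.

There are two common statistical formulations. In the first, corresponding edges of the two networks are correlated, and the correlation identifies the nodes. In the second, the networks are independent samples from the same unknown edge probability matrix, and only their shared structure can be used. The true correspondence need not be identifiable in this case, so a matching is judged by how well it aligns the two probability matrices. \citet{zhang2018a} studied the second formulation for graphons of fixed rank $d$, and gave a root mean squared error bound of order $n^{-1/\max(d,2)}$ under a condition on the shape of a loss function. That work raised three further questions: whether the error rate is tight, what can be done for graphons of full rank, and how to match networks that come from different models.

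In this paper we study these questions from the minimax point of view. Matching is never harder than estimating the probability matrix, since one can align two estimates. It is natural to expect that the two problems are equally hard. Table~\ref{tab} shows that this holds for few blocks, moderate rank and Lipschitz graphons, and fails beyond them.

\begin{table}[h]
\centering
\caption{Minimax mean squared errors for dense networks. The middle column is known; see \citet{gao2015} for block models and H\"older graphons. The last column is proved here.}
\label{tab}
\medskip
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lcc}\hline
Model & Estimation & Matching\\\hline
$k\ge2$ blocks & $\log k/n+k^2/n^2$ & $\log k/n+k\sqrt{\log k}/n^{3/2}$\\
Rank $d\ge2$ & $d/n$ & $\min(d,\sqrt{n\log n})/n$\\
H\"older, $\alpha\ge1$ & $\log n/n$ & $\log n/n$\\
H\"older, $1/4\le\alpha<1$ & $n^{-2\alpha/(\alpha+1)}$ & $(\log n/n^3)^{\alpha/(2\alpha+1)}$\\
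H\"older, $\alpha<1/4$ & $n^{-2\alpha/(\alpha+1)}$ & $\sqrt{\log n/n}$\\
No structure & $1$ & $(1+o(1))\sqrt{\log n/n}$\\\hline
\end{tabular}
\end{table}

The reason for the gain can be seen in a block model. To estimate the model, we pay for the noise in each of about $k^2$ block averages. To compare two candidate matchings, we need only one sum over the blocks, and in this sum the errors largely cancel. The matching rate turns out to be the geometric mean of the estimation rate and the clustering rate $\log k/n$.

This cancellation has to be used at the right resolution. The customary criterion, least squares over all permutations, works at the resolution of single nodes. We prove that its global optimum is asymptotically minimax when there is no structure. We also prove that it overfits on smooth graphons, where its worst-case risk remains of order $\sqrt{\log n/n}$ although $\log n/n$ is achievable. Our method averages the criterion over groups of nodes and selects the number of groups from the data.

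\section{Problem formulation}

We consider undirected networks on $[n]=\{1,\ldots,n\}$ without self-loops. Put $N=\binom n2$. For symmetric matrices $M,M'$ and a permutation $\pi$, write
$$
\ip{M}{M'}=\sum_{i<j}M_{ij}M'_{ij},\qquad \|M\|^2=\ip MM,\qquad M^\pi_{ij}=M_{\pi(i)\pi(j)}.
$$
Thus $(M^\pi)^\sigma=M^{\pi\sigma}$. We observe adjacency matrices $A$ and $B$ with mutually independent entries
$$
A_{ij}\sim\textrm{Bernoulli}(W_{ij}),\qquad B_{ij}\sim\textrm{Bernoulli}(W'_{ij}),\qquad i<j.
$$
The unknown matrices $W,W'$ have entries in $[0,\rho]$, where $\rho\le1$ is known. We call $D=n\rho$ the \emph{degree scale} and assume throughout that $D\ge2$. The dense case is $\rho=1$. The loss of a matching and the best possible loss are
\begin{equation}\label{loss}
\ell(\pi)=\frac{2}{n^2\rho^2}\|W-W'^{\pi}\|^2\in[0,1],\qquad \ell_*=\min_\pi\ell(\pi).
\end{equation}
For $\rho=1$, this is the square of the error measure of \citet{zhang2018a}, with the diagonal omitted. The pair is \emph{matchable} if $\ell_*=0$, that is, if $W'^{\pi^*}=W$ for some unknown $\pi^*$.

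\begin{definition}[Models]
\begin{enumerate}
\item A matrix is \emph{$k$-block} if its off-diagonal entry $(i,j)$ depends only on the labels $z(i),z(j)$, for some $z:[n]\to[k]$. The class $\mathcal B(k,\delta)$ consists of the pairs of $k$-block matrices with $\ell_*\le\delta$.
\item The class $\mathcal L(d)$ consists of the matchable pairs of symmetric matrices of rank at most $d$. They need not be positive semidefinite.
\item In the class $\mathcal H(\alpha,L)$, the pair is matchable and $W_{ij}=\rho f(u_i,u_j)$ with unobserved i.i.d.\ $u_i\sim\mathrm{Uniform}[0,1]$. The graphon $f:[0,1]^2\to[0,1]$ is symmetric. With $j=\lceil\alpha\rceil-1$, its partial derivatives of orders $1,\ldots,j$ are bounded by $L$, and those of order $j$ are H\"older continuous with exponent $\alpha-j$ and constant $L$. The parameters are $f$ and $\pi^*$.
\end{enumerate}
\end{definition}

Every matrix is $n$-block, so $\mathcal B(n,0)$ is the class of all matchable pairs. The minimax risk of a class $\mathcal C$ is
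$$
\mathcal R(\mathcal C)=\inf_{\hat\pi}\sup_{\mathcal C}\ep\{\ell(\hat\pi)-\ell_*\},
$$
where $\hat\pi$ ranges over all estimators based on $(A,B)$, possibly randomized. The letters $c,C$ denote positive constants that may change between lines. These constants, and those implied by $\lesssim$ and $\asymp$, are absolute, except that they may depend on $\alpha$ and $L$ in statements about $\mathcal H(\alpha,L)$. We always assume that $n$ exceeds a constant of the same kind.

\section{Related work}

The closest work is \citet{zhang2018a} and its sequel \citet{zhang2018b}, which gives a consistent polynomial-time method for Lipschitz graphons. The sequel also asserts that, for these graphons, the minimax rates of matching and estimation agree, and it outlines the upper bound. Theorem~\ref{thm:holder} supplies the lower bound and shows that the agreement ends exactly at Lipschitz smoothness in the dense case. The estimation rates are due to \citet{gao2015} and, for sparse block models, \citet{klopp2017}. Many practical matching methods, such as that of \citet{vogelstein2015}, approximate the least squares solution
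\begin{equation}\label{ls}
\hat\pi_{\LS}\in\arg\min_\pi\|A-B^\pi\|^2.
\end{equation}

For correlated Gaussian and Erd\H os--R\'enyi graphs, \citet{wu2022} found sharp thresholds for recovering $\pi^*$. A prior with independent entries on $W$ produces a model of this kind, and our lower bound for the exact constant adapts their truncation argument. Recovery in correlated geometric models is studied by \citet{huang2026} and in \citet{unknown2026}. The latter identifies $\sqrt{n\log n}$ as the critical dimension for matching Gaussian databases with unknown geometry, and the same scale appears for the rank in Theorem~\ref{thm:rank}. These papers concern recovery of $\pi^*$ in specific random models, whereas we study the worst case of \eqref{loss} over classes of probability matrices.

A square root of the dimension is familiar from nonparametric testing, from which we borrow random sign priors and the chi-square method \citep{ingster2003}. It also appears in the separation rates for feature matching \citep{collier2016} and for clustering Gaussian mixtures \citep{even2024}. Our block model rate has the same form as the clustering threshold in the last paper. In ranking problems with monotonicity constraints, \citet{pilliat2023} showed that a permutation can be easier to estimate than the underlying matrix. In our problem one permutation acts on both rows and columns, and there is no separation or monotonicity assumption.

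\section{Our method}

\citet{zhang2018a} proposed to match distributions of nodes in place of individual nodes. We use a finite version of this idea. A \emph{group matching of size $k$} is a pair $\z=(z,z')$ of maps $[n]\to[k]$ such that $|z^{-1}(a)|=|z'^{-1}(a)|$ for every $a$. It represents the set of permutations
$$
S_\z=\{\pi:z'\circ\pi=z\}.
$$
A block $b$ is an unordered pair of labels, possibly equal. It contains the same number $N_b$ of node pairs under $z$ as under $z'$, and we ignore empty blocks. Let $\bar A_b$ be the average of $A$ over block $b$ under $z$, and let $\bar B_b$ be the average of $B$ over block $b$ under $z'$.

Problem \eqref{ls} maximizes $\ip{A}{B^\pi}$. The average of this criterion over $\pi\in S_\z$ equals $\sum_bN_b\bar A_b\bar B_b$, which has at most $k^2$ terms. In sparse networks, a few accidentally dense blocks can dominate the sum, so we slow the growth of the product above a threshold. Define
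$$
H_k=n\log k,\qquad T_k=\rho\left(2+k/\sqrt{H_k}\right),
$$
and
\begin{equation}\label{score}
\widehat F_k(\z)=\sum_bN_b\left\{\bar A_b\bar B_b-(\bar A_b-T_k)_+(\bar B_b-T_k)_+\right\}.
\end{equation}
The method has two steps.
\begin{itemize}
\item Find $(\hat k,\hat\z)$ maximizing $\widehat F_k(\z)-\kappa T_kH_k$ over $2\le k\le n$ and all group matchings of size $k$. Here $\kappa$ is an absolute constant fixed in the proof.
\item Output a uniformly random $\hat\pi\in S_{\hat\z}$.
\end{itemize}
We write $\hat\pi_k$ for the output when $k$ is fixed in advance.

\section{Theory}

All proofs are in the Appendix. Define
$$
\gamma_k=\frac{\log k}{D},\qquad \nu_k=\frac{k^2}{nD},\qquad \varepsilon_k=\gamma_k+\sqrt{\gamma_k\nu_k}.
$$
On the scale of \eqref{loss}, the minimax rate for estimating a $k$-block matrix is $\min(1,\gamma_k+\nu_k)$ \citep{klopp2017}. Let $\beta_k$ be the minimum of $2\|W-W_0\|^2/(n^2\rho^2)$ over $k$-block matrices $W_0$. Our first result makes no structural assumption.

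\begin{theorem}[Oracle inequalities]\label{thm:oracle}
For all $W,W'$ with entries in $[0,\rho]$,
\begin{equation}\label{oracle1}
\ep\,\ell(\hat\pi)\le C\min_{2\le k\le n}\left(\ell_*+\beta_k+\varepsilon_k\right).
\end{equation}
Moreover, for $2\le k\le n$ and $\ell_k=(\sqrt{\ell_*}+2\sqrt{\beta_k})^2$,
\begin{equation}\label{oracle2}
\ep\,\ell(\hat\pi_k)\le \ell_k+C\left(\varepsilon_k+\sqrt{\gamma_k\ell_k}\right).
\end{equation}
\end{theorem}

For block models, \eqref{oracle2} cannot be improved, even when the two matrices differ.

\begin{theorem}[Block models]\label{thm:block}
For $2\le k\le n$ and $0\le\delta\le1$,
$$
\mathcal R(\mathcal B(k,\delta))\asymp\min\left\{1,\ \sqrt{\gamma_k(\gamma_k+\nu_k+\delta)}\right\}.
$$
The rate is attained by $\hat\pi_k$, and also by $\hat\pi$ when $\delta=0$.
\end{theorem}

Thus consistent matching of $k$-block models is possible if and only if $D\gg\log k+k\sqrt{\log k/n}$, while consistent estimation requires $D\gg\log k+k^2/n$. Taking $k=n$ shows that arbitrary probability matrices can be matched consistently if and only if $D\gg\sqrt{n\log n}$.

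\begin{theorem}[H\"older graphons]\label{thm:holder}
For all $\alpha,L>0$,
$$
\mathcal R(\mathcal H(\alpha,L))\asymp\frac{\log D}{D}+\min\left\{\left(\frac{\log n}{nD^2}\right)^{\alpha/(2\alpha+1)},\ \frac{\sqrt{n\log n}}{D}\right\}.
$$
The rate is attained by $\hat\pi$, which does not use $\alpha$ or $L$.
\end{theorem}

Low rank behaves differently. It gives no gain over estimation until the rank is so large that the assumption is of no use.

\begin{theorem}[Low-rank models]\label{thm:rank}
Let $2\le d\le n$ and $d_*=\min(d,\sqrt{n\log n})$. If $D\ge d_*\log n$, then
$$
\mathcal R(\mathcal L(d))\asymp d_*/D.
$$
\end{theorem}

The condition holds for every $d$ in the dense case. For fixed $d$, the optimal root mean squared error for matchable dense networks is therefore $n^{-1/2}$, with an exponent that does not depend on $d$. Theorems~\ref{thm:block} and~\ref{thm:rank} also show that the estimation rate does not determine the matching rate. Dense models with $n^{3/4}$ blocks and dense models of rank $n^{1/2}$ both have estimation rate $n^{-1/2}$. Their matching rates are $n^{-3/4}\sqrt{\log n}$ and $n^{-1/2}$, respectively.

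The lower bounds in Theorems~\ref{thm:block}--\ref{thm:rank} remain valid if the estimator is told $\pi^*(i)$ for all $i>n/2$, where $\pi^*$ is the optimal permutation used to generate the data. Hence seeding half of the nodes does not change these rates.

Finally, we identify what least squares matching can and cannot achieve.

\begin{theorem}[Least squares matching]\label{thm:ls}
Let $\rho=1$, and let $\hat\pi_{\LS}$ be any solution of \eqref{ls}.
\begin{enumerate}
\item[(a)] For all $W,W'$ we have $\ep\,\ell(\hat\pi_{\LS})\le\ell_*+\sqrt{\log n/n}$, and
$$
\mathcal R(\mathcal B(n,0))=(1+o(1))\sqrt{\log n/n}.
$$
\item[(b)] For all $\alpha,L>0$,
$$
\sup_{\mathcal H(\alpha,L)}\ep\,\ell(\hat\pi_{\LS})\asymp\sqrt{\log n/n}.
$$
\end{enumerate}
\end{theorem}

By Theorem~\ref{thm:holder}, least squares is rate-optimal for dense H\"older graphons if and only if $\alpha<1/4$. For smoother graphons the criterion itself is suboptimal, even when it is solved exactly.

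\section{Discussions}

Our results describe what the data allow when computation is unrestricted. Maximizing \eqref{score} is a combinatorial problem, and we do not claim that these rates can be attained in polynomial time. Theorem~\ref{thm:ls} does suggest that, for smooth models, heuristics should target an averaged criterion such as \eqref{score} in preference to \eqref{ls}.

Three restrictions remain. First, we used the independence of the two networks given their probability matrices, and correlated edges may lead to different rates. Second, our method uses the upper bound $\rho$, which can be taken to be $1$ for dense networks. Third, Theorem~\ref{thm:rank} does not cover $D<d_*\log n$. In that range, the low-rank prior in our proof may produce probabilities outside $[0,\rho]$, and we do not know the exact rate.

\appendix
\section{Proofs}

We use the inequalities of Hoeffding, Bernstein, McDiarmid and Hanson--Wright in their standard forms; see \citet{vershynin2018}. The symbols $\|\cdot\|_F$ and $\|\cdot\|_\op$ denote the usual Frobenius and operator norms.

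\subsection{Proof of Theorem \ref{thm:oracle}}

We first control the second-order noise in one block. The bounds do not depend on the size of the block.

\begin{lemma}\label{lem:block}
Let $x$ and $y$ be independent, each an average of $v$ independent Bernoulli variables with means at most $\rho$. Let $T\ge2\rho$, $\xi=x-\ep x$, $\xi'=y-\ep y$, and
$$
R=v\{\xi\xi'-(x-T)_+(y-T)_+\}.
$$
Then $-\rho^2/T\le\ep R\le0$ and $\ep\exp\{R/(16T)\}\le\exp(C\rho^2/T^2)$.
\end{lemma}

\begin{proof}
We have $\ep R=-v\,\ep(x-T)_+\,\ep(y-T)_+$. Also $(x-T)_+\le(\xi-T/2)_+\le\xi^2/(2T)$, $\ep\xi^2\le\rho/v$ and $\ep(y-T)_+\le\rho$. This proves the first claim.

Next,
\begin{equation}\label{Rbound}
|R|\le v\min\{|\xi\xi'|,\ T(|\xi|+|\xi'|)\}.
\end{equation}
Indeed, if $x\le T$, then $R=v\xi\xi'$ and $|\xi|\le T$; the case $y\le T$ is symmetric. If $x,y>T$, then $0\le(x-T)(y-T)\le\xi\xi'$ and $R/v=(T-\ep x)\xi'+(x-T)(T-\ep y)\le T(\xi+\xi')$.

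Put $h(t)=\min(t^2/T,|t|)$. Considering the larger of $|\xi|$ and $|\xi'|$ in \eqref{Rbound} gives $|R|/T\le2v\{h(\xi)+h(\xi')\}$. Bernstein's inequality gives $\pr(vh(\xi)\ge t)\le2e^{-t/2}$, and hence $\ep e^{vh(\xi)/4}\le3$. We claim that
\begin{equation}\label{weighted}
\ep\left[v\xi^2e^{vh(\xi)/8}\right]\le C\rho.
\end{equation}
If $v\rho\ge1$, this follows from the Cauchy--Schwarz inequality and $\ep(v\xi)^4\le3(v\rho)^2+v\rho$. If $v\rho<1$, use $h(\xi)\le|\xi|$, the inequality $t^2e^{|t|/8}\le C(\cosh t-1)$, and $\ep\cosh(v\xi)-1\le e^{v\rho}-1\le2v\rho$.

Finally, apply $e^t\le1+t+t^2e^{|t|}$ to $t=R/(16T)$. Since $\ep R\le0$ and $R^2\le(v\xi^2)(v\xi'^2)$, independence and \eqref{weighted} give $\ep e^{R/(16T)}\le1+C\rho^2/T^2$.
\end{proof}

Fix a group matching $\z$ of size $k$. Write $\ep_\pi$ for the average over $S_\z$, and put
$$
Q(\z)=\ep_\pi\|W-W'^\pi\|^2.
$$
Let $p_b=\ep\bar A_b$ and $q_b=\ep\bar B_b$. A uniform $\pi\in S_\z$ sends a given pair in block $b$ under $z$ to a uniform pair in block $b$ under $z'$. Therefore $Q(\z)=\|W\|^2+\|W'\|^2-2\sum_bN_bp_bq_b$. Expanding \eqref{score} around $(p_b,q_b)$ gives
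\begin{equation}\label{decomp}
\widehat F_k(\z)=F_0-\tfrac12Q(\z)+G(\z)+R_k(\z).
\end{equation}
Here $R_k(\z)$ is a sum of at most $k^2$ independent variables of the form in Lemma~\ref{lem:block}, with $T=T_k$, and
\begin{align*}
F_0&=\tfrac12(\|W\|^2+\|W'\|^2)+\ip{A-W}{W}+\ip{B-W'}{W'},\\
G(\z)&=\ip{A-W}{\ep_\pi W'^\pi-W}+\ip{B-W'}{\ep_\pi W^{\pi^{-1}}-W'}.
\end{align*}
The term $F_0$ does not depend on $(k,\z)$.

There are at most $e^{2H_k}$ group matchings of size $k$, and $k^2\rho^2/T_k^2\le H_k$. Lemma~\ref{lem:block} gives $-\ep R_k(\z)\le T_kH_k$. Together with the inequality $t\le16T_ke^{t/(16T_k)}$, it also gives, for a large absolute constant $C_1$,
\begin{equation}\label{maxR}
\ep\max_{k,\z}\{R_k(\z)-C_1T_kH_k\}\le\sum_{k\ge2}16T_ke^{-H_k}\le C\rho.
\end{equation}

The variable $G(\z)$ is a linear form in independent centered Bernoulli variables. Its coefficients are bounded by $\rho$, and by Jensen's inequality their squares sum to at most $2Q(\z)$. Hence $\log\ep e^{tG(\z)}\le2t^2\rho Q(\z)$ for $0\le t\le1/\rho$. Take $t=\eta/(2\rho)$ with $0<\eta\le1/4$. Then $\ep e^{t\{G(\z)-\eta Q(\z)\}}\le1$, so
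\begin{equation}\label{maxG}
\ep\max_{k,\z}\{G(\z)-\eta Q(\z)-6\rho H_k/\eta\}\le t^{-1}\log\sum_{k\ge2}e^{-H_k}\le0.
\end{equation}

Compare the maximizer $(\hat k,\hat\z)$ with any fixed $(k,\z)$. By \eqref{decomp}--\eqref{maxG} and $\ep G(\z)=0$,
\begin{equation}\label{basic}
(\tfrac12-\eta)\ep Q(\hat\z)\le\tfrac12Q(\z)+(\kappa+1)T_kH_k+C\rho+\ep\left\{6\rho H_{\hat k}/\eta+(C_1-\kappa)T_{\hat k}H_{\hat k}\right\}.
\end{equation}
Set $\kappa=C_1+12$. For $\eta=1/4$ the last term is nonpositive, and we obtain $\ep Q(\hat\z)\le2Q(\z)+CT_kH_k$. When $k$ is fixed in advance, \eqref{basic} holds with $\hat k=k$ and gives
$$
\ep Q(\hat\z)\le(1+4\eta)Q(\z)+CT_kH_k+C\rho H_k/\eta.
$$
Optimizing over $\eta$ bounds the right side by $Q(\z)+C\{T_kH_k+\sqrt{\rho H_kQ(\z)}\}$.

It remains to choose $\z$. Let $\pi^*$ minimize $\ell$, let $W_0$ attain $\beta_k$ with labels $z$, and put $z'=z\circ(\pi^*)^{-1}$. Every element of $S_\z$ has the form $\pi^*\sigma$ with $z\circ\sigma=z$. Such a $\sigma$ preserves $W_0$, so
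$$
\|W-W'^{\pi^*\sigma}\|=\|W^{\sigma^{-1}}-W'^{\pi^*}\|\le\|W-W'^{\pi^*}\|+2\|W-W_0\|.
$$
Thus $2Q(\z)/(n^2\rho^2)\le\ell_k$. The risk of the output is $2\ep Q(\hat\z)/(n^2\rho^2)$. Since $T_kH_k\le2n^2\rho^2\varepsilon_k$ and $\rho H_k=n^2\rho^2\gamma_k$, both inequalities follow. \qed

\subsection{Upper bounds in Theorems \ref{thm:block}--\ref{thm:rank}}

For block models, apply Theorem~\ref{thm:oracle} with $\beta_k=0$, and recall that $\ell\le1$.

For H\"older graphons, put
\begin{equation}\label{k0}
k_0=\left(\frac{nD^2}{\log n}\right)^{1/(4\alpha+2)},\qquad\text{so that}\qquad k_0^{-2\alpha}=\frac{k_0}{D}\sqrt{\frac{\log n}{n}}.
\end{equation}
The minimum in Theorem~\ref{thm:holder} equals $\min(k_0,n)\sqrt{\log n/n}/D$. Suppose first that $\alpha\le1$. Dividing $[0,1]$ into $k$ equal intervals shows that $\beta_k\le Ck^{-2\alpha}$ for all latent positions, and $\beta_n=0$. Use \eqref{oracle1} with $k=\lceil\min(k_0,D^{1/(2\alpha)},n)\rceil$. Then $\gamma_k\lesssim\log D/D$, and $\sqrt{\gamma_k\nu_k}$ is at most twice the minimum in the theorem. According to which of the three numbers is smallest, $\beta_k$ is at most $Ck_0^{-2\alpha}$ with $k_0\le n$, at most $C/D$, or zero. This proves the bound for $\alpha\le1$. For $\alpha>1$, the graphon is Lipschitz, and the bound for $\alpha=1$ is $O(\log D/D)$ because $D\log n/n\lesssim\log D$.

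For low-rank models, \eqref{oracle1} with $k=n$ gives the bound $C\sqrt{n\log n}/D$. For the bound $Cd/D$, let $\widehat W,\widehat W'$ be best symmetric rank-$d$ approximations of $A,B$. Theorem~5.2 of \citet{lei2015} states that, if all edge probabilities are at most $D/n$ and $D\ge\log n$, then $\|A-\ep A\|_\op\le C\sqrt D$ with probability at least $1-1/n$. The diagonal of $W$ adds at most $\rho$, so on this event
$$
\|\widehat W-W\|_F^2\le8d\|A-W\|_\op^2\le CdD.
$$
The same holds for $\widehat W'$. A minimizer $\pi$ of $\|\widehat W-\widehat W'^\pi\|$ satisfies
$$
\|W-W'^\pi\|\le2\|\widehat W-W\|+2\|\widehat W'-W'\|.
$$
Its risk is therefore at most $Cd/D+2/n\lesssim d/D$. \qed

\subsection{A common framework for the lower bounds}

Let $I\subset[\lfloor n/2\rfloor]$ have size $m\ge n/40$. Let $z$ be a labeling of $[n]$ that takes $K\ge2$ values on $I$, each exactly $g=m/K$ times. Draw $\pi^*$ uniformly among the permutations that fix every node outside $I$. In particular, its values at $i>n/2$ are known. For a symmetric matrix $M$, fixed or independent of $\pi^*$, and for $\theta,\theta'>0$, set
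\begin{equation}\label{prior}
W_{ij}=\frac\rho2(1+\theta M_{ij}),\qquad (W'^{\pi^*})_{ij}=\frac\rho2(1+\theta'M_{ij}).
\end{equation}
We will always have $\max(\theta,\theta')|M_{ij}|\le1$. Expanding the squares shows that $\pi^*$ minimizes $\ell$ and that, for every $\pi$,
\begin{equation}\label{excess}
\ell(\pi)-\ell_*=\frac{\theta\theta'}{2n^2}\|M-M^\tau\|^2,\qquad \tau=\pi^{-1}\pi^*.
\end{equation}
Let $z'=z\circ(\pi^*)^{-1}$ be the labels in the second network. Call a map $y$ on $I$ \emph{accurate} if it differs from $z'$ at no more than $m/50$ nodes of $I$. Let $\mathcal I$ be the mutual information between $\pi^*$ and $(A,B)$.

\begin{lemma}\label{lem:fano}
A fixed $y$ is accurate with probability at most $K^{-m/4}$. If $\mathcal I\le m\log K/40$, then any $y$ computed from the data is accurate with probability at most $1/5$.
\end{lemma}

\begin{proof}
The restriction of $z'$ to $I$ is uniform over $m!/(g!)^K\ge(K!)^g\ge K^{m/2}$ labelings. The number that make a fixed $y$ accurate is at most $\sum_{j\le m/50}\binom mjK^j\le e^{m/10}K^{m/50}\le K^{m/4}$. Fano's inequality then bounds the second probability by $(\mathcal I+\log2)/(\frac m4\log K)\le1/5$.
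\end{proof}

We first consider a known $M$. Call $M$ \emph{separated} if its entries lie in $[-1,1]$ and there is a set $J$, disjoint from $I$, with the following property. For $i\in I$, the row $(M_{ij})_{j\in J}$ depends only on $z(i)$, and rows with different labels have squared Euclidean distance at least $n/40$.

\begin{lemma}\label{lem:known}
Let $M$ be fixed and separated. There is an absolute constant $c_1>0$ such that at most $n!\,K^{-m/4}$ permutations $\tau$ satisfy $\|M-M^\tau\|^2\le c_1n^2$. If also $\theta,\theta'\le1$ and $\theta'^2\le\gamma_K/800$, then every estimator has expected excess loss at least $c\theta\theta'$.
\end{lemma}

\begin{proof}
Given $\pi$, define $y_\pi(i)$ for $i\in I$ as the label whose row is closest to row $i$ of $M^{\pi^{-1}}$ on $J$. Row $i$ of $M^{(\pi^*)^{-1}}$ on $J$ is the row with label $z'(i)$. Each error of $y_\pi$ therefore contributes at least $n/160$ to
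$$
\|M^{\pi^{-1}}-M^{(\pi^*)^{-1}}\|^2=\|M-M^\tau\|^2.
$$
For a small $c_1$, the inequality $\|M-M^\tau\|^2\le c_1n^2$ thus forces $y_\pi$ to be accurate. For fixed $\pi$, the permutation $\tau$ is uniform on a coset of the symmetric group of $I$. Applying Lemma~\ref{lem:fano} to each coset gives the count.

The law of $A$ does not depend on $\pi^*$. The Kullback--Leibler divergence of each entry of $B$ from Bernoulli$(\rho/2)$ is at most $\rho\theta'^2$. Hence $\mathcal I\le N\rho\theta'^2\le m\log K/40$. Lemma~\ref{lem:fano} and \eqref{excess} complete the proof.
\end{proof}

The larger lower bounds come from an unknown, random $M$, with $\theta=\theta'$. Let $\widetilde M$ be an independent copy of $M$, and put $\lambda=\rho\theta^2/(2-\rho)\le\rho\theta^2$. Given $\pi^*$, consider the likelihood ratio of $(A,B)$ with respect to independent Bernoulli$(\rho/2)$ entries. Its second moment under that reference law is $\ep\prod_{i<j}(1+\lambda M_{ij}\widetilde M_{ij})^2$. The logarithm of this moment bounds the Kullback--Leibler divergence, so
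\begin{equation}\label{chi}
\mathcal I\le\log\ep\exp\{2\lambda\ip{M}{\widetilde M}\}.
\end{equation}
Call $\tau$ \emph{misplacing} if $z(\tau(i))\ne z(i)$ for more than $m/50$ nodes $i\in I$. For any estimator $\tilde\pi$, Lemma~\ref{lem:fano} applied to $y=z\circ\tilde\pi^{-1}$ shows that
\begin{equation}\label{misplace}
\mathcal I\le\frac{m\log K}{40}\quad\Longrightarrow\quad\pr\left(\tilde\pi^{-1}\pi^*\text{ is misplacing}\right)\ge\frac45.
\end{equation}

\subsection{Lower bounds in Theorems \ref{thm:block} and \ref{thm:holder}}\label{sec:cells}

A \emph{design} assigns to each node $i$ a weight $w_i\in[0,1]$ and a cell $z(i)\in[4K]$. The first $2K$ cells are row cells and the others are column cells. Let $n_a$ be the number of nodes in cell $a$, and put $g=\lceil n/(40K)\rceil$. The design is \emph{regular} if the following two conditions hold.
\begin{itemize}
\item $\sum_an_a^2\le2n^2/K$.
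\item There are $K$ row cells and $K$ column cells that each contain at least $g$ nodes $i\le n/2$ of weight one.
\end{itemize}
For a regular design, form $I$ by taking $g$ such nodes from each of these row cells, and form $J$ likewise from the column cells. Let $\Theta_{aa'}=\Theta_{a'a}$ be independent uniform signs when $a$ is a row cell and $a'$ is a column cell. Set $\Theta_{aa'}=0$ for cells of the same type, and define
\begin{equation}\label{cellM}
M_{ij}=w_iw_j\Theta_{z(i)z(j)}.
\end{equation}
By Hoeffding's inequality, with probability at least $1-K^2e^{-K/8}$, any two rows of the selected $K\times K$ submatrix of $\Theta$ differ in at least $K/4$ places. Hence there is an absolute constant $K_0\ge100$ such that, for $K\ge K_0$, the matrix $M$ is separated with probability at least $1/2$.

\begin{lemma}\label{lem:cells}
There is an absolute constant $c_0>0$ with the following property. Suppose that $K_0\le K\le n/2000$, the design is regular, and $\theta^2=\theta'^2\le\min(1,c_0\varepsilon_K)$. Under \eqref{prior} and \eqref{cellM}, every estimator has expected loss at least $c\theta^2$, even if it knows the design.
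\end{lemma}

\begin{proof}
Let $C_2\ge1$ be a large constant, chosen below independently of $c_0$. If $K^2\le C_2n\log n$, then $K^2\lesssim n\log K$ and $\varepsilon_K\lesssim\gamma_K$. For small $c_0$, condition on a separated $M$ and apply Lemma~\ref{lem:known}.

Suppose now that $K^2>C_2n\log n$, so that $\varepsilon_K\le2\sqrt{\gamma_K\nu_K}$. The variable $\ip M{\widetilde M}$ is a sum of independent signs with coefficients at most $n_an_{a'}$. By \eqref{chi},
$$
\mathcal I\le2\lambda^2\Big(\sum_an_a^2\Big)^2\le\frac{8\rho^2\theta^4n^4}{K^2}\le32c_0^2\,n\log K.
$$
Thus \eqref{misplace} applies when $c_0$ is small.

It remains to show that all misplacing permutations are costly. Fix such a $\tau$ and put
$$
S=\sum_{i\in I,\,j\in J}M_{ij}M_{\tau(i)\tau(j)}.
$$
A term has mean zero unless $z(\tau(i))\in\{z(i),z(j)\}$. Therefore $\ep S\le0.98m^2+mg\le0.99m^2$. Changing $\Theta_{aa'}$ changes $S$ by at most $4n_an_{a'}$. McDiarmid's inequality gives $\pr(S>0.995m^2)\le e^{-cK^2}$, which is at most $0.1/n!$ when $C_2$ is large. Since $|M_{ij}|=1$ on $I\times J$, the Cauchy--Schwarz inequality gives $m^2-S\le m\|M-M^\tau\|$. So with probability at least $0.9$, every misplacing $\tau$ has $\|M-M^\tau\|^2\ge cn^2$. Combine this with \eqref{misplace} and \eqref{excess}.
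\end{proof}

\paragraph{Block models.}
For $k<4K_0$ we have $\varepsilon_k\asymp\gamma_k\asymp1/D$, and two blocks suffice. Split $I=[2\lfloor n/4\rfloor]$ into two equal classes and let $J=[n]\setminus I$. Put $s_i=-1$ on one class and $s_i=1$ on all other nodes, and let
\begin{equation}\label{two}
M_{ij}=(s_i+s_j)/2.
\end{equation}
This matrix is separated. Lemma~\ref{lem:known} with $\theta^2=\theta'^2=\gamma_2/800$ gives the lower bound $c/D$.

For $k\ge4K_0$, take $K=\lfloor\min(k/4,n/2000)\rfloor\asymp k$. Assign the nodes to the $4K$ cells cyclically, with all weights one. This design is regular, and Lemma~\ref{lem:cells} gives the lower bound $c\min(1,\varepsilon_k)$ with matchable pairs.

The remaining term $\sqrt{\gamma_k\delta}$ matters only if $\gamma_k\le\delta$. In that case take a fixed separated $M$ from the applicable construction above, with $\theta^2=\delta$ and $\theta'^2=\gamma_K/800\asymp\gamma_k$. Then $\ell_*\le(\theta-\theta')^2\le\delta$, and Lemma~\ref{lem:known} gives the lower bound $c\sqrt{\gamma_k\delta}$. This proves Theorem~\ref{thm:block}. \qed

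\paragraph{H\"older graphons.}
Fix a smooth function $\varphi:\mathbb R\to[0,1]$ that is supported in $(0,1)$ and equals one on $[1/4,3/4]$. For $K_0\le K\le n/2000$, let
\begin{equation}\label{bump}
f(x,y)=\frac12+\frac\theta2\sum_{a,a'=1}^{4K}\Theta_{aa'}\,\varphi(4Kx-a+1)\,\varphi(4Ky-a'+1).
\end{equation}
The summands have disjoint supports, so $f$ satisfies the conditions of $\mathcal H(\alpha,L)$ when $\theta\le cK^{-\alpha}$. The latent positions define a design, with $z(i)=\lceil4Ku_i\rceil$ and $w_i=\varphi(4Ku_i-z(i)+1)$, and $W$ has the form given by \eqref{prior} and \eqref{cellM}.

This design is regular with probability at least $1/2$. Indeed, $\ep\sum_an_a^2\le n+n^2/(4K)\le n^2/(2K)$, so the first condition fails with probability at most $1/4$. The number of nodes $i\le n/2$ in the middle half of a given cell is binomial with mean at least $n/(20K)\ge100$. By Chebyshev's inequality, it is below $n/(40K)$ with probability at most $0.04$. By Markov's inequality, this happens in more than $K$ cells with probability at most $0.16$.

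Draw $\pi^*$ uniformly from all permutations, independently of $(u,\Theta)$. When the design is regular, reveal $u$ and the values of $\pi^*$ outside $I$. After renumbering the second network, we are in the setting of Lemma~\ref{lem:cells}. Hence
$$
\mathcal R(\mathcal H(\alpha,L))\gtrsim\min(K^{-2\alpha},\varepsilon_K)\qquad\text{for all }K_0\le K\le n/2000.
$$
The choice $K=\max(K_0,\lfloor D^{1/(4\alpha+4)}\rfloor)$ gives the term $\log D/D$. The choice $K=\lfloor\min(k_0,n/2000)\rfloor$ has $\log K\asymp\log n$, and by \eqref{k0} it gives the other term. This proves Theorem~\ref{thm:holder}. \qed

\subsection{Lower bound in Theorem \ref{thm:rank}}

For $d=2$, use \eqref{two}, for which $W$ has rank at most two. For $d\ge3$, we take $M$ to be zero outside $I\times J$ and $J\times I$, with an $I\times J$ submatrix of rank at most $r\le(d-1)/2$. Then $W$ has rank at most $d$. Let $C_3$ be a large constant chosen below.

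Suppose that $3\le d\le C_3\log n$. Put $r=\lfloor\min\{(d-1)/2,\log n\}\rfloor\asymp d$. Greedy selection and Hoeffding's inequality give $K=\lceil e^{r/8}\rceil$ vectors in $\{\pm1\}^r$ at pairwise Hamming distance at least $r/4$. Form the $I\times J$ submatrix by repeating each vector $\lfloor n/(4K)\rfloor$ times and each coordinate $\lfloor n/(4r)\rfloor$ times. Then $M$ is separated, and Lemma~\ref{lem:known} gives the lower bound $cr/D$.

Suppose now that $d>C_3\log n$. Put $r=\lfloor(d_*-1)/2\rfloor$ and $m=\lfloor n/4\rfloor$, so that $r=o(m)$. Let $I=[m]$, $J=[2m]\setminus I$, $z(i)=i$ and $K=m$. Give each node of $I\cup J$ an independent uniform vector $x_i\in\{\pm1\}^r$. Let $U$ and $V$ be the matrices with rows $x_i$ for $i\in I$ and $i\in J$, respectively. The $I\times J$ submatrix of $M$ is $UV^T/\sqrt r$. We claim that the event $\Omega$ on which the following three statements hold has probability at least $1/2$.
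\begin{enumerate}
\item[(i)] $\max_{ij}|M_{ij}|\le3\sqrt{\log n}$.
\item[(ii)] All singular values of $V$ lie in $[\sqrt m/2,2\sqrt m]$.
\item[(iii)] Every misplacing $\tau$ satisfies $\|M-M^\tau\|^2\ge cn^2$.
\end{enumerate}
Statement (i) holds with probability tending to one by Hoeffding's inequality. So does (ii), because the singular values are within $C(\sqrt r+t)$ of $\sqrt m$ with probability at least $1-2e^{-t^2}$ \citep[Theorem 4.6.1]{vershynin2018}.

For (iii), fix a misplacing $\tau$. It moves more than $m/50$ nodes of $I$, so there is $I'\subset I$ with $|I'|\ge m/150$ and $\tau(I')\cap I'=\emptyset$. The columns of the $I'\times J$ submatrix of $M^\tau$ lie in a subspace of dimension at most $2r$ that is determined by the vectors $x_i$, $i\in\tau(I')\cap(I\cup J)$. Let $\Pi$ be the projection onto its orthogonal complement. It is independent of the submatrix $U_{I'}$. On (ii),
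$$
\|M-M^\tau\|^2\ge\frac1r\|\Pi U_{I'}V^T\|_F^2\ge\frac m{4r}\|\Pi U_{I'}\|_F^2.
$$
Given $\Pi$, the last squared norm is a quadratic form in independent signs. Its matrix is a projection of rank at least $r(|I'|-2r)\ge rm/200$. By the Hanson--Wright inequality, it is at least $rm/400$ except with probability $2e^{-crm}$. A union bound over all $\tau$ proves the claim when $C_3$ is large.

Use the law of $M$ conditioned on $\Omega$ as the prior, with $\theta^2=\theta'^2=c_2r/D$ for a small constant $c_2$. By (i) and the assumption $D\ge d_*\log n$, we have $\theta|M_{ij}|\le1$. To evaluate \eqref{chi}, put $t=2\lambda/r\le2c_2/n$ and $\Gamma=V^T\widetilde V$. Then
$$
2\lambda\ip M{\widetilde M}=t\sum_{i\in I}x_i^T\Gamma\tilde x_i.
$$
At the cost of a factor $4$, we may return to the unconditioned laws and retain only the indicator of (ii) for $V$ and $\widetilde V$. Then $\|\Gamma\|_\op\le4m$. For a uniform sign vector $x$ and a positive semidefinite $\Sigma$ with $\|\Sigma\|_\op\le1/4$,
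\begin{equation}\label{gauss}
\ep e^{x^T\Sigma x}\le\det(\mathrm{Id}-2\Sigma)^{-1/2}\le e^{2\operatorname{tr}\Sigma}.
\end{equation}
The first inequality follows by writing $e^{x^T\Sigma x}$ as a Gaussian moment generating function and using $\cosh a\le e^{a^2/2}$.

Averaging over $x_i$, and then over $\tilde x_i$ by \eqref{gauss}, bounds the contribution of each $i\in I$ by $\exp(t^2\|\Gamma\|_F^2)$. Now drop the restriction on $\widetilde V$ and apply \eqref{gauss} to each of its $r$ columns, with $\Sigma=mt^2VV^T$. Both uses of \eqref{gauss} are valid when $c_2$ is small. Since $\operatorname{tr}(VV^T)=mr$ and $r^2\le n\log n$, we obtain
$$
\mathcal I\le\log4+2m^2t^2r^2\le\log4+c_2^2\,n\log n\le\frac{m\log m}{40}.
$$
By \eqref{misplace}, (iii) and \eqref{excess}, every estimator has expected loss at least $c\theta^2\asymp d_*/D$. \qed

\subsection{Proof of Theorem \ref{thm:ls}}

Put $h_n=n^{3/2}\sqrt{\log n}$. Index node pairs by $e$, and let $X_e=2A_e-1$ and $Y_e=2B_e-1$. Then $\hat\pi_{\LS}$ maximizes $\ip X{Y^\pi}$.

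\paragraph{Upper bound.}
For each $\pi$, the score $\ip X{Y^\pi}$ is a sum of $N$ independent signs. Its mean is $-n^2\ell(\pi)$ plus a constant that does not depend on $\pi$. By Hoeffding's lemma, the expected maximum of the centered scores is at most $\sqrt{2N\log n!}\le h_n$. Comparing $\hat\pi_{\LS}$ with a minimizer of $\ell$ gives $n^2\ep\{\ell(\hat\pi_{\LS})-\ell_*\}\le h_n$. This proves the upper bounds in (a) and (b).

\paragraph{Lower bound in (a).}
We adapt the truncation of \citet{wu2022}. Fix $\eta\in(0,1)$ and put $s=2\sqrt{(1-\eta)\log n/n}$. In \eqref{prior}, take $\theta^2=\theta'^2=s$, let all $M_e$ be independent uniform signs, and let $\pi^*$ be uniform over all permutations. Given $\pi^*=\pi$, the likelihood ratio of $(X,Y)$ with respect to independent uniform signs is
$$
\Lambda_\pi=\prod_e(1+sX_eY_{\pi(e)}).
$$
We show that a draw $\pi'$ from the posterior agrees with $\pi^*$ at $o_p(n)$ nodes. By symmetry, we may compute with $\pi^*$ equal to the identity.

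The variables $\log(1+sX_eY_e)$ are independent and bounded by $O(s)$, with mean $s^2/2+O(s^4)$. Apply Hoeffding's inequality and a union bound over the subsets of $[n]$. On an event $\Omega'$ of probability tending to one,
$$
\sum_{e\subset S}\log(1+sX_eY_e)\le(1-\eta)|S|\log n+Cn\sqrt{\log n}\qquad\text{for all }S\subset[n].
$$
Let $\pi$ have $j$ fixed nodes. The pairs fixed by $\pi$ are the pairs of fixed nodes and at most $n/2$ others. The remaining pairs form cycles of lengths $l\ge2$ under $\pi$. Expanding the product shows that the factor of $\Lambda_\pi$ belonging to such a cycle has mean $1+s^{2l}$, and different cycles are independent. Since $Ns^4=O(\log^2n)$,
$$
\ep[\Lambda_\pi\mathbf 1_{\Omega'}]\le\exp\left\{(1-\eta)j\log n+Cn\sqrt{\log n}\right\}.
$$
The proportion of permutations with $j$ fixed nodes is at most $1/j!\le e^nn^{-j}$. Let $Z=\sum_\pi\Lambda_\pi/n!$, and fix $\eta'>0$. The part of $Z$ that comes from permutations with $j\ge\eta'n$ has expectation at most $\exp\{-\eta\eta'n\log n+Cn\sqrt{\log n}\}$ on $\Omega'$. On the other hand, $Z$ is the likelihood ratio of the marginal law of the data, so $\pr(Z\le1/n)\le1/n$. The posterior mass of these permutations therefore tends to zero in probability, as claimed.

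Let $p_{iv}$ be the posterior probability that $\pi^*(i)=v$. We have shown that $\ep\sum_{i,v}p_{iv}^2=o(n)$. For any estimator $\tilde\pi$, the expected number of fixed nodes of $\tau=\tilde\pi^{-1}\pi^*$ is
$$
\ep\sum_ip_{i\tilde\pi(i)}\le\Big(n\,\ep\sum_{i,v}p_{iv}^2\Big)^{1/2}=o(n).
$$
By McDiarmid's inequality and a union bound, with probability tending to one, $\ip M{M^\sigma}$ is within $Ch_n=o(n^2)$ of the number of pairs fixed by $\sigma$, simultaneously for all $\sigma$. Hence $\|M-M^\tau\|^2=(1+o_p(1))n^2$, uniformly over estimators. By \eqref{excess}, the Bayes risk is at least $(1-o(1))s/2$. Letting $\eta\downarrow0$ proves (a).

\paragraph{Lower bound in (b).}
Let $X^0,Y^0$ have independent uniform signs. We first show that
\begin{equation}\label{nullmax}
\max_\pi\ip{X^0}{(Y^0)^\pi}\ge(1-o_p(1))h_n.
\end{equation}
Obtain $Y^1$ from $Y^0$ by replacing each $Y^0_e$ with $X^0_e$, independently with probability $s$. Then $(X^0,Y^1)$ follows the model in the proof of (a), with $\pi^*$ the identity. A posterior draw $\pi'$ has $o_p(n)$ fixed nodes. Its score has the same distribution as the score of $\pi^*$, so $\ip{X^0}{(Y^1)^{\pi'}}=(1+o_p(1))Ns$.

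For a fixed $\pi$, the sum $\ip{X^0}{(Y^1-Y^0)^\pi}$ has mean $s$ times the number of pairs fixed by $\pi$. Its terms are bounded by $2$ and are nonzero with probability at most $s$. The term at $e$ shares variables only with the terms at $\pi(e)$ and $\pi^{-1}(e)$, so the terms split into three families, each consisting of independent variables. By Bernstein's inequality and a union bound, the deviations from the means are $O_p(\sqrt{Nsn\log n}+n\log n)=o_p(h_n)$, uniformly in $\pi$. Evaluating at $\pi'$ gives $\ip{X^0}{(Y^0)^{\pi'}}=(\sqrt{1-\eta}+o_p(1))h_n$. Since $\eta$ is arbitrary, \eqref{nullmax} follows.

Now use the graphon \eqref{bump} with $K=\lfloor n^{1/(8\alpha+8)}\rfloor$ and $\theta^2=c_3\sqrt{\log n/n}$, and let $\pi^*$ be the identity. Since $\theta K^\alpha\to0$, this model lies in $\mathcal H(\alpha,L)$. By Section~\ref{sec:cells}, with probability at least $1/4$ the design is regular and $M$ is separated. Condition on such an $M$, and put
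$$
\mathcal S=\{\pi:\|M-M^\pi\|^2\le c_1n^2\}.
$$
Lemma~\ref{lem:known} gives $\log|\mathcal S|\le(1-c)n\log n$. By Hoeffding's inequality, there is $c_4>0$, depending only on $\alpha$, such that with probability tending to one,
\begin{equation}\label{goodmax}
\max_{\pi\in\mathcal S}\ip{X^0}{(Y^0)^\pi}\le(1-c_4)h_n.
\end{equation}
The observed signs $X_e,Y_e$ have mean $\theta M_e$. Couple them with $X^0_e,Y^0_e$, independently across entries and networks, so that each sign changes with probability at most $\theta$. For fixed $\pi$, the difference $\ip X{Y^\pi}-\ip{X^0}{(Y^0)^\pi}$ is a sum of independent bounded terms, each nonzero with probability at most $2\theta$. Its mean is $\theta^2\ip M{M^\pi}$. Bernstein's inequality and a union bound give
$$
\max_\pi\left|\ip X{Y^\pi}-\ip{X^0}{(Y^0)^\pi}\right|\le\theta^2N+o_p(h_n)\le(c_3/2+o_p(1))h_n.
$$
Take $c_3=c_4/2$. By \eqref{nullmax} and \eqref{goodmax}, with probability tending to one, no maximizer of $\ip X{Y^\pi}$ lies in $\mathcal S$. On that event, \eqref{excess} gives $\ell(\hat\pi_{\LS})\ge c_1\theta^2/2$. Averaging over $\Theta$ shows that some graphon in the class has risk at least $c\sqrt{\log n/n}$. \qed

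\end{document}
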